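\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lb}{\bar L}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

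\begin{document}
\begin{frontmatter}
\title{LION Converges at the Rate $K^{-1/2}$\\ on Almost Every Smooth Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LION is a sign-based momentum optimizer whose weight decay confines the iterates to a box. For smooth nonconvex objectives and noise of bounded variance, Dong, Li and Lin bounded its Karush--Kuhn--Tucker (KKT) residual after $K$ steps in dimension $d$ by $\bO(\sqrt dK^{-1/4})$. We double the exponent for almost every objective in their class, that is, for almost every linear perturbation of any smooth function. With a prescribed cyclic schedule and the original update rule, LION returns a point whose expected residual is $\bO(K^{-1/2})$. This order is optimal even for strongly convex quadratics. The constant depends on the objective, and a safeguard retains the earlier bound on the exceptional objectives. We also improve the rate of the averaged residual studied in the earlier work: to $\bO(K^{-1/2}\log K)$ almost surely, with a schedule that uses no problem constants, and to $\bO((\log K/K)^{1/3})$ in expectation, with an adaptive learning rate. With constant hyperparameters the expected average cannot beat $K^{-1/4}$, even on a fixed nondegenerate quadratic.
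\end{abstract}
\end{frontmatter}

\section{Introduction}
Training a deep network is a stochastic optimization problem, and the optimizer determines how much data is needed to reach a given accuracy. LION \cite{symbolic}, the outcome of a program search, is one of the simplest optimizers used at large scale. It stores one momentum vector, takes a sign step, and applies decoupled weight decay. The weight decay makes it a method for a box-constrained problem \cite{secretly}, so its progress is measured by a KKT residual.

Dong, Li and Lin \cite{dong} proved that this residual is $\bO(\sqrt dK^{-1/4})$ under smoothness and bounded variance. The exponent agrees with the lower bound of Arjevani et al.\ \cite{arjevani}. That lower bound, however, constructs a different objective for each $K$. It does not say how fast LION can converge on one fixed objective as the budget grows.

For stochastic gradient descent (SGD) near a nondegenerate minimizer, the rate $K^{-1/2}$ is classical. The difficulty with LION is that its step does not shrink with the gradient, so high accuracy requires a very small learning rate. An iterate that leaves a saddle point late in the run is then too slow to reach another KKT point. Moreover, coordinates that belong on the boundary of the box approach it at a speed proportional to the same learning rate.

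In this paper, we resolve this conflict with a schedule that warms up and cools down several times. We prove that a KKT value, once passed, is not revisited, and that all but a bounded number of cooling phases follow a KKT point down to the statistical accuracy. The argument needs only a local nondegeneracy property, which we verify for almost every smooth objective. Saddle points and non-global minima are allowed.

\noindent\textbf{Paper organization.} Section \ref{sec:bg} states the problem, reviews earlier results and lists our contributions. Section \ref{sec:ca} gives the upper bounds, and Section \ref{sec:lb} examines their tightness. Section \ref{sec:c} concludes. All proofs are in \ref{sec:p}.

\section{Background}\label{sec:bg}
Given a weight decay coefficient $\lambda\ge0$ and access to stochastic gradients of $f$, we consider
\begin{equation}\label{problem}
\min_{\bt\in\F}f(\bt),\qquad \F=\{\bt\in\R^d:\lambda\|\bt\|_\infty\le1\}.
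\end{equation}
For $\lambda=0$ the problem is unconstrained, and we read $1/\lambda$ as $\infty$.

\subsection{Notations}
Vectors are bold, with superscripts for iterations and subscripts for coordinates. The norm $\|\cdot\|$ is Euclidean, distances to sets are taken in $\|\cdot\|_\infty$, and $\sign(0)=0$. We write $\E_k$ for the expectation given everything before the $k$th gradient is drawn. We assume $f^\star=\inf_\F f>-\infty$ and put $\Delta=f(\bt^1)-f^\star$. The residual is
\[
R(\bt)=G(\nabla f(\bt),\bt),\qquad G(\g,\bt)=\lambda\langle\g,\bt\rangle+\|\g\|_1 .
\]
For $\bt\in\F$, every coordinate contributes a nonnegative term to $G$, and
\begin{equation}\label{Glip}
|G(\g,\bt)-G(\g',\bt)|\le2\|\g-\g'\|_1 .
\end{equation}
A point of $\F$ is a KKT point of \eqref{problem} exactly when $R$ vanishes there \cite[Lemma 3.8]{xie}. A \emph{KKT value} is the value of $f$ at a KKT point. In our own results, $\bO(\cdot)$ may hide constants that depend on the problem but not on $K$.

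\subsection{Related Work}
Our starting point is the main theorem of Dong et al.\ \cite{dong}. Under Assumptions \ref{a1}--\ref{a3} below, and for $K\ge\max\{\sigma^6/(L\Delta)^3,L\Delta/\sigma^2\}$, their Corollary 3 gives constant hyperparameters for which
\begin{equation}\label{old}
\frac1K\sum_{k=1}^K\E[R(\bt^k)]\le15\,\epsilon_0,\qquad
\epsilon_0=\sqrt d\left(\frac{\sigma^2L\Delta}{K}\right)^{1/4},
\end{equation}
provided their learning rate $\eta=\Delta^{3/4}/(L^{1/4}\sqrt{\sigma d}\,K^{3/4})$ satisfies $\eta\lambda\le1$. Jiang and Zhang \cite{jiang} obtain the same rate for the unconstrained problem. Sfyraki and Wang \cite{sfyraki} analyze LION as a stochastic Frank--Wolfe method. Yu et al.\ \cite{yu} allow coordinatewise generalized smoothness and heavy-tailed noise. For unmodified LION and finite variance, the exponent in these works is $1/4$.

Faster rates have been obtained by changing the algorithm. Variance reduction gives $K^{-1/3}$ under mean-square smoothness \cite{jiang}. Gradient transport gives normalized SGD the rate $K^{-2/7}$ under a Lipschitz Hessian \cite{cutkosky}, and Jang and Lee \cite{jang} bring this technique to methods based on linear minimization. Another route is a global condition that makes every stationary point optimal. Kovalev \cite{kovalev} assumes star-convexity and Islamov et al.\ \cite{islamov} assume a global Kurdyka--\L{}ojasiewicz inequality. Both bound the function gap by $K^{-1/3}$ up to logarithms.

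For gradient methods, local geometry is known to improve on worst-case rates. Tadi\'c \cite{tadic} proves almost sure rates for SGD from a \L{}ojasiewicz inequality, and Elhishi et al.\ \cite{elhishi} study restarts under such inequalities. Josz \cite{josz} obtains a global rate for deterministic gradient descent by passing through finitely many critical values, which is the closest precedent for our counting argument. These methods take steps proportional to the gradient or its momentum, so their analyses do not apply to the sign step.

We use several other known ideas. The splitting of the momentum error into noise and lag follows \cite{cutkosky,dong}. Genericity under linear perturbations goes back to Spingarn and Rockafellar \cite{spingarn}. Cyclic learning rates are common in practice \cite{sgdr}, and prescribed step sizes are known to outperform line search for Frank--Wolfe on some polytope problems \cite{wirth}. The potential behind Theorem \ref{thm:all} is Kurdyka's change of variables in the function value \cite{kurdyka,bolte}.

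\subsection{Contributions}
Our main result, Theorem \ref{thm:main}, is an $\bO(K^{-1/2})$ bound on the expected residual of the point returned by LION. It holds for almost every objective covered by \eqref{old}, and for every noise covered by \eqref{old}. We know of no published bound of this order for the KKT residual of LION. Theorems \ref{thm:as} and \ref{thm:all} improve the rate of the average in \eqref{old} itself, and Theorem \ref{thm:unc} treats the unconstrained problem. Theorem \ref{thm:lb} shows that the exponent $1/2$ is optimal and that constant hyperparameters cannot improve the order of \eqref{old}. The gain is in $K$: we do not improve the worst case over all smooth objectives, nor the dependence on $d$.

\section{Convergence Rate Analysis}\label{sec:ca}
Algorithm \ref{lion} is LION with scheduled hyperparameters $\beta_{2,k}=1-\alpha_k$ and $\beta_{1,k}=1-\nu\alpha_k$, where $\nu\in[1,10]$ is fixed. The bound \eqref{old} uses $\nu=1$, and the default pair $(0.9,0.99)$ has $\nu=10$.

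\begin{algorithm}[H]
\caption{LION}\label{lion}
\begin{algorithmic}[1]
\STATE Choose $\bt^1\in\F$; the initial momentum is $\m^0=\g^1$
\FOR{$k=1,2,\dots$}
\STATE Draw a stochastic gradient $\g^k$ at $\bt^k$
\STATE $\bc^k\leftarrow\beta_{1,k}\m^{k-1}+(1-\beta_{1,k})\g^k$
\STATE $\bt^{k+1}\leftarrow\bt^k-\eta_k(\sign(\bc^k)+\lambda\bt^k)$
\STATE $\m^k\leftarrow\beta_{2,k}\m^{k-1}+(1-\beta_{2,k})\g^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A schedule is \emph{admissible} if the $\alpha_k$ are deterministic, $0<\nu\alpha_k\le1$ and $0\le\eta_k\le1/\lambda$. The \emph{observed residual} $\hat R_k=G(\bc^k,\bt^k)$ can be computed during the run. Our standing assumptions are those of \cite{dong}.

\begin{assumption}[Smoothness]\label{a1}
$\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\end{assumption}
\begin{assumption}[Unbiasedness]\label{a2}
$\E_k[\g^k]=\nabla f(\bt^k)$.
\end{assumption}
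\begin{assumption}[Bounded variance]\label{a3}
$\E_k\|\g^k-\nabla f(\bt^k)\|^2\le\sigma^2$.
\end{assumption}

We take $L,\sigma>0$ and write $\Lb=dL$, so that $\|\nabla f(\x)-\nabla f(\y)\|_1\le\Lb\|\x-\y\|_\infty$.

\subsection{Constrained Case}
We begin with the local property on which the faster rates rest.

\begin{definition}\label{def}
Let $0<\mu\le\Lb$, and let $\bt^\star$ be a KKT point with active set $\A=\{i:\lambda|\bt_i^\star|=1\}$. The point is \emph{$\mu$-regular} if
\begin{enumerate}
\item[(a)] $\nabla_if(\bt^\star)\ne0$ for all $i\in\A$, and
\item[(b)] $R(\bt)^2\ge\mu|f(\bt)-f(\bt^\star)|$ for all $\bt$ near $\bt^\star$ with $\bt_\A=\bt_\A^\star$.
\end{enumerate}
The objective is $\mu$-regular if all its KKT points are, and \emph{regular} if this holds for some $\mu$. We write $\kappa=\Lb/\mu$.
\end{definition}

Condition (a) is strict complementarity. Condition (b) holds whenever the Hessian on the active face is nonsingular, whatever its signature, and it also allows non-isolated KKT points. For $\lambda>0$, a regular objective has finitely many KKT values (Lemma \ref{lem:trap}); we denote their number by $N$. Regularity is generic under Assumption \ref{a1} alone.

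\begin{lemma}\label{lem:generic}
Let $f$ satisfy Assumption \ref{a1} and put $f_{\bv}=f-\langle\bv,\cdot\rangle$. For Lebesgue almost every $\bv\in\R^d$, each KKT point of $f_{\bv}$ is isolated and $\mu$-regular for some $\mu$. In particular, if $\lambda>0$, then $f_{\bv}$ is regular for almost every $\bv$.
\end{lemma}

We now define the schedule. Let $K=3JT$ with positive integers $J,T$, and let $a\ge2400$. Call $3T,6T,\dots,3JT$ the \emph{checkpoints}, and let $t_k$ be the distance from $k$ to the nearest one. Set
\begin{equation}\label{schedule}
\begin{gathered}
\epsilon=\frac{360\,aJ\sqrt d\,\sigma}{\sqrt K},\qquad
u_k=\max\Big\{1-\frac{t_k}T,\;T^{-2/11}\Big\},\qquad r_k=\frac{\epsilon}{u_k^2},\\
\alpha_k=\frac a{Tu_k},\qquad
\eta_k=0\quad(k\le T),\qquad \eta_k=\frac{\alpha_kr_k}{8\Lb}\quad(k>T).
\end{gathered}
\end{equation}
Between two checkpoints the learning rate rises, stays on a plateau, and falls again. The number $r_k$ is the accuracy at which the algorithm works at step $k$. The output $\hat\bt$ is the iterate at a checkpoint $\hat k$ with the smallest observed residual.

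\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\lambda>0$, and let $f$ be $\mu$-regular. There is $K_0$, depending only on $f,\lambda,L,\mu,\sigma$, with the following property. If $K\ge K_0$, $a\ge2400\kappa$, $J\ge N+2$ and $aJ\le K^{1/100}$, then \eqref{schedule} is admissible and, for every $\bt^1\in\F$,
\[
\E\Big[\lambda\langle\nabla f(\hat\bt),\hat\bt\rangle+\|\nabla f(\hat\bt)\|_1\Big]
\le250\sqrt\kappa\,\epsilon=9\cdot10^4\,aJ\sqrt\kappa\;\frac{\sqrt d\,\sigma}{\sqrt K}.
\]
\end{theorem}

The numerical constants are not optimized. To protect against irregular objectives, we can define a safeguarded output $\tilde\bt$. If $\hat R_{\hat k}\le\epsilon_0$, put $\tilde\bt=\hat\bt$. Otherwise run $K$ new steps from $\bt^1$ with the hyperparameters of \eqref{old}, and let $\tilde\bt$ be a uniformly random iterate of that run. This uses at most $2K$ gradients.

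\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\lambda,\Delta>0$ and $aJ\le K^{1/100}$.
\begin{enumerate}
\item[(i)] For every $f$, we have $\E[R(\tilde\bt)]\le17\sqrt d\,(\sigma^2L\Delta/K)^{1/4}$ once $K$ exceeds a threshold that depends only on $d,L,\sigma,\lambda,\Delta$.
\item[(ii)] If $f$ is $\mu$-regular, $a=2400\kappa$ and $J=N+2$, then, for an absolute constant $C$ and all large $K$,
\[
\max\big\{\E[R(\hat\bt)],\E[R(\tilde\bt)]\big\}\le CN\kappa^{3/2}\,\frac{\sqrt d\,\sigma}{\sqrt K}.
\]
\item[(iii)] If $a=J=\omega(K)$ tends to infinity, however slowly, then both expectations are $\bO(\omega(K)^2K^{-1/2})$ for every regular $f$.
\end{enumerate}
\end{corollary}

Thus one procedure matches \eqref{old} up to a constant on every objective and is polynomially faster on almost all of them. Part (iii) needs no knowledge of $N$ or $\mu$. Both $N$ and $\kappa$ can grow with $d$, and $K_0$ can be very large.

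Theorem \ref{thm:main} concerns a selected iterate, whereas \eqref{old} averages over all iterates. The next theorem bounds that average. Its schedule involves neither the horizon nor any problem constant.

\begin{theorem}\label{thm:as}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\lambda>0$, and let $f$ be regular. Take any admissible deterministic schedule that, for all large $k$, satisfies $\eta_k=\alpha_kr_k$ with
\[
u_k=|\sin(\log k)|+\frac{\log^{3/2}k}{k^{2/3}},\qquad
\alpha_k=\frac{\log^{1/4}k}{ku_k},\qquad
r_k=\frac{\log k}{\sqrt k\,u_k^{3/4}} .
\]
Then almost surely, with a random implied constant, $R(\bt^k)=\bO(r_k)$ and
\[
\frac1K\sum_{k=1}^KR(\bt^k)=\bO\Big(\frac{\log K}{\sqrt K}\Big).
\]
\end{theorem}

For the expectation of the average we obtain a smaller gain, from an inequality that holds for every objective. It uses a learning rate proportional to the observed residual, as in the Frank--Wolfe short step. Define
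\[
\gamma(v)=\inf\{R(\bt):\bt\in\F,\ f(\bt)=v\},\qquad\inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:all}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\lambda\ge0$, and put $H=4\Lb+2\lambda\|\nabla f(\bt^1)\|_1$. Given $(1+\log K)/K\le\alpha\le1$, take $\nu=1$, $\alpha_k=\max\{\alpha,1/k\}$ and $\eta_k=\min\{\alpha\hat R_k/(32H),1/\lambda\}$. Then
\[
\frac1K\sum_{k=1}^K\E[R(\bt^k)]\le68\,\sigma\sqrt{d\alpha}
+\frac{64H}{\alpha K}\int_{f^\star}^{f(\bt^1)}\frac{dv}{\max\{\sigma\sqrt{d\alpha},\gamma(v)\}} .
\]
If $\lambda>0$ and $f$ is regular, the choice $\alpha=(\log K/K)^{2/3}$ makes the right side $\bO((\log K/K)^{1/3})$.
\end{theorem}

Replacing $\gamma$ by zero and taking $\alpha=\sqrt{H\Delta/(d\sigma^2K)}$ gives $132(d\sigma^2H\Delta/K)^{1/4}$ for large $K$. This recovers \eqref{old} up to an absolute constant whenever $\lambda\|\nabla f(\bt^1)\|_1\le dL$.

\subsection{Unconstrained Case}
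For $\lambda=0$ the residual is $\|\nabla f\|_1$, and condition (a) of Definition \ref{def} is vacuous. A bounded sublevel set takes the place of the box.

\begin{theorem}\label{thm:unc}
Let Assumptions \ref{a1}--\ref{a3} hold with $\lambda=0$. Suppose that $\{f\le f(\bt^1)+1\}$ is bounded and that its critical points are $\mu$-regular, with $N$ distinct values. There is $K_0$, depending only on $f,\bt^1,L,\mu,\sigma$, such that under the conditions on $K,a,J$ in Theorem \ref{thm:main}, the schedule \eqref{schedule} gives
\[
\E\|\nabla f(\hat\bt)\|_1\le9\cdot10^4\,aJ\sqrt\kappa\;\frac{\sqrt d\,\sigma}{\sqrt K}.
\]
\end{theorem}

If $f$ grows at least linearly at infinity, Lemma \ref{lem:generic} shows that $f_{\bv}$ meets these hypotheses for almost every sufficiently small $\bv$.

\section{Lower Bounds}\label{sec:lb}
We now ask whether another method could be faster on regular objectives, and whether regularity alone would already improve \eqref{old}. Both answers are negative.

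\begin{theorem}\label{thm:lb}
(i) Fix $d,L,\sigma,\lambda$ and let $K$ be large. For every algorithm that draws $K$ stochastic gradients and returns $\hat\bt\in\F$, there is a strongly convex quadratic, regular with $\mu=L$ and $N=1$, and a noise satisfying Assumptions \ref{a1}--\ref{a3}, such that
\[
\E[R(\hat\bt)]\ge\frac{\sqrt d\,\sigma}{8\sqrt K}.
\]
(ii) Let $f(x,y)=x+y^2/2$, $\lambda=1$ and $\bt^1=\mathbf 0$. This objective is regular. For each $K\ge11^4$ there is an unbiased stochastic gradient with variance at most $1$ such that LION, with any constant $\beta_1\in[0,1]$, $\beta_2\in[0,1)$ and $\eta\in(0,1]$, satisfies
\[
\frac1K\sum_{k=1}^K\E[R(\bt^k)]\ge\frac1{800K^{1/4}} .
\]
\end{theorem}

Part (i) is the standard lower bound for Gaussian mean estimation. It shows that the dependence on $K$ and $\sigma$ in Theorems \ref{thm:main} and \ref{thm:unc} is optimal. It does not settle the dependence on $N$ and $\kappa$.

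\section{Conclusion}\label{sec:c}
On almost every smooth objective, a change of schedule improves the rate of LION from $K^{-1/4}$ to the statistical limit $K^{-1/2}$. This holds in expectation for a selected checkpoint, and almost surely, up to a logarithm, for the average over all iterates. For the expectation of that average we reach only the exponent $1/3$. Closing this gap, and finding the best dependence on $d$, $N$ and $\kappa$, remain open.

\appendix
\section{Proof of the Theorems}\label{sec:p}
We first bound the error $\bd^k=\bc^k-\nabla f(\bt^k)$. We then describe the trajectories on which this error is small, and finally prove the statements in order. Write $f_k=f(\bt^k)$, $R_k=R(\bt^k)$ and $\tau_k=\sum_{j<k}\eta_j$. The \emph{length} of a set of indices is the sum of its learning rates.

Let $\y\in\F$, $\bc\in\R^d$, $0\le\eta\le1/\lambda$ and $\bp=\sign(\bc)+\lambda\y$. Then $\y-\eta\bp\in\F$ and $\|\bp\|_\infty\le2$. Since $\langle\g,\sign(\bc)\rangle\ge\|\bc\|_1-\|\g-\bc\|_1\ge\|\g\|_1-2\|\g-\bc\|_1$ for any $\g$,
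\begin{equation}\label{align}
R(\y)-2\|\bc-\nabla f(\y)\|_1\le\langle\nabla f(\y),\bp\rangle\le R(\y).
\end{equation}
Smoothness now gives the descent inequality of \cite{dong}:
\begin{equation}\label{descent}
f(\y-\eta\bp)\le f(\y)-\eta\big(R(\y)-2\|\bc-\nabla f(\y)\|_1-2\Lb\eta\big).
\end{equation}

\subsection{The Bounding Lemma}
Put $\bxi^k=\g^k-\nabla f(\bt^k)$. Starting from $\z^1=\bxi^1$ and $\ell_0=0$, define the noise and the lag by
\[
\z^k=(1-\alpha_k)\z^{k-1}+\alpha_k\bxi^k,\qquad
\ell_k=(1-\alpha_k)\ell_{k-1}+2\Lb\eta_k .
\]

\begin{lemma}\label{lem:bound}
For an admissible schedule, $\bd^1=\z^1$ and, for $k\ge2$,
\begin{equation}\label{split}
\|\bd^k\|_1\le(1-\alpha_k)\ell_{k-1}+\nu\|\z^k\|_1+(\nu-1)\|\z^{k-1}\|_1 .
\end{equation}
Let $\rho_k>0$ be given on a finite or infinite interval of indices starting at $k_0$, with $\rho_{k-1}\le(1+\alpha_k/2)\rho_k$ for $k>k_0$. On this interval the following hold.
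\begin{enumerate}
\item[(i)] If $\ell_{k_0}\le\rho_{k_0}/2$, and $8\Lb\eta_k\le\alpha_k\rho_k$ and $60\|\z^k\|_1\le\rho_k$ throughout, then $\|\bd^k\|_1\le\rho_k$ for $k>k_0$.
\item[(ii)] If the $\rho_k$ are deterministic, then
\[
\Pr\big(\exists k:\ 60\|\z^k\|_1>\rho_k\big)\le3600\,d\bigg(\frac{\E\|\z^{k_0}\|^2}{\rho_{k_0}^2}+\sigma^2\sum_{k>k_0}\frac{\alpha_k^2}{\rho_k^2}\bigg).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\be^0=\mathbf 0$ and $\be^k=\m^k-\z^k-\nabla f(\bt^{k+1})$. The update rule gives
\[
\be^k=(1-\alpha_k)\be^{k-1}+\nabla f(\bt^k)-\nabla f(\bt^{k+1}),
\]
so $\|\be^k\|_1\le\ell_k$. For $k\ge2$,
\[
\bd^k=(1-\nu\alpha_k)(\be^{k-1}+\z^{k-1})+\nu\alpha_k\bxi^k
=(1-\nu\alpha_k)\be^{k-1}+\nu\z^k-(\nu-1)\z^{k-1},
\]
which proves \eqref{split}.

The condition on $\rho_k$ implies $(1-\alpha_k)\rho_{k-1}\le(1-\alpha_k/2)\rho_k$. In (i), induction therefore gives $\ell_k\le(1-\alpha_k/2)\rho_k/2+\alpha_k\rho_k/4=\rho_k/2$. Then \eqref{split} gives $\|\bd^k\|_1\le\rho_k/2+\rho_k/6+\rho_{k-1}/6\le\rho_k$.

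In (ii) we may assume that the sum is finite. Since $\E_k\|\z^k\|^2\le(1-\alpha_k)^2\|\z^{k-1}\|^2+\alpha_k^2\sigma^2$, the process
\[
\frac{\|\z^k\|^2}{\rho_k^2}+\sigma^2\sum_{j>k}\frac{\alpha_j^2}{\rho_j^2}
\]
is a nonnegative supermartingale. On the event in question it exceeds $1/(3600d)$ at some time. The maximal inequality gives the claim.
\end{proof}

\subsection{The Trapping Lemma}
The next statement is deterministic, so it may be applied with random $\rho_k$.

\begin{lemma}\label{lem:trap}
Let $\X\subseteq\F$ be compact, and suppose that the set $Z$ of KKT points in $\X$ is nonempty and consists of $\mu$-regular points. Then $N=|f(Z)|$ is finite. Moreover, there are $\bar\rho\in(0,1/e]$ and $C_0$, depending only on $f,\lambda,\Lb,\mu,\X$, with the following property. Let $\mathcal K$ be an interval of indices of an admissible run on which $\bt^k\in\X$ and positive numbers $\rho_k$ satisfy
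\begin{equation}\label{envelope}
\max\{\|\bd^k\|_1,\Lb\eta_k\}\le\rho_k\le\bar\rho,\qquad
|\rho_{k+1}-\rho_k|\le\frac{\mu\eta_k}{100},
\end{equation}
the latter whenever $k,k+1\in\mathcal K$. Call $k$ \emph{good} if $R_k\le120\sqrt\kappa\,\rho_k$.
\begin{enumerate}
\item[(i)] If $\mathcal K$ is finite, all its indices are good outside at most $N+1$ intervals of total length at most $C_0\log(1/\min_{\mathcal K}\rho_k)$.
\item[(ii)] If $\mathcal K$ is infinite and $\rho_ke^{\lambda\tau_k}\to\infty$, all large indices are good.
\end{enumerate}
\end{lemma}

\begin{proof}
Here ``bounded'' means bounded in terms of $f,\lambda,\Lb,\mu,\X$. Each single $\eta_k$ is bounded by \eqref{envelope}.

\emph{Step 1: the KKT set and the constants.}
At $\bt^\star\in Z$ every term of $R$ vanishes. Hence $\nabla_if(\bt^\star)=0$ for $i\notin\A$, and $\sign\nabla_if(\bt^\star)=-\lambda\bt_i^\star$ for $i\in\A$ by (a). A nearby KKT point has the same gradient signs on $\A$, so it has the same active set and the same active coordinates. By (b) it also has the same value. The compact set $Z$ thus splits into finitely many disjoint compact pieces on which $\A$, $\bt_\A^\star$ and $f$ are constant. In particular, $N$ is finite.

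For a piece $Z'$, let $P\bt$ be $\bt$ with its coordinates in $\A$ replaced by $\bt^\star_\A$. By compactness there are $D,\varrho>0$ such that $2D\lambda\le1$, distinct pieces are more than $5D$ apart, and every $\bt\in\F$ within $2D$ of a piece $Z'$ satisfies
\begin{equation}\label{local}
-\lambda\bt_i^\star\,\nabla_if(\bt)\ge\varrho\quad(i\in\A),\qquad
R(P\bt)^2\ge\mu|f(P\bt)-f(Z')| .
\end{equation}
Decrease $\varrho$ so that $R\ge\varrho$ at all points of $\X$ at distance at least $D$ from $Z$. Choose $0<w<\varrho D/8$ such that the elements of $f(Z)$ are more than $4w$ apart. Let $\varrho'\in(0,\varrho]$ be a lower bound for $R$ on the compact set $\{\bt\in\X:\dist(f(\bt),f(Z))\ge w/2\}$. Finally, put
\[
\bar\rho=\min\Big\{1/e,\ \varrho'/8,\ \Lb D/2,\ \sqrt{\Lb w/8}\Big\}.
\]

\emph{Step 2: each KKT value is visited at most once.}
By \eqref{descent} and \eqref{envelope},
\begin{equation}\label{coarse}
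f_{k+1}\le f_k-\eta_k(R_k-4\rho_k).
\end{equation}
So one step raises $f$ by at most $4\bar\rho^2/\Lb\le w/2$. If $\dist(f_k,f(Z))\ge w/2$, the step lowers $f$ by at least $\eta_k\varrho'/2$. Consequently $f_k\le c<f_{k+1}$ is impossible for each level $c=v\pm w$ with $v\in f(Z)$.

These $2N$ levels cut the line into $2N+1$ intervals, open on the left, which $f_k$ visits in decreasing order. The visit to an interval that contains no KKT value has bounded length, because $f$ is bounded on $\X$. It remains to treat the index intervals
\[
I_v=\{k\in\mathcal K:v-w<f_k\le v+w\},\qquad v\in f(Z).
\]
We delete an initial and a final segment of $I_v$ and show that the rest is good.

\emph{Step 3: the active coordinates settle.}
Suppose that $k\in I_v$ and that some $m\in I_v$ has $\tau_m-\tau_k\ge D/2$. Take the first such $m$. If $\dist(\bt^k,Z)>2D$, then $\dist(\bt^j,Z)>D$ for $k\le j<m$. By \eqref{coarse}, $f_k-f_m\ge\varrho D/4>2w$, which is impossible. So, after deleting a final segment of bounded length, all iterates of $I_v$ are within $2D$ of $Z$. A step moves the iterate by at most $D$, so they are within $2D$ of a single piece $Z'$.

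For these indices, \eqref{local} and $\|\bd^k\|_1<\varrho$ give $\sign(\bc_i^k)=-\lambda\bt_i^\star$ for $i\in\A$. With $\y^k=P\bt^k$, it follows that
\[
\y^{k+1}=\y^k-\eta_k(\sign(\bc^k)+\lambda\y^k),\qquad
\bt^{k+1}-\y^{k+1}=(1-\eta_k\lambda)(\bt^k-\y^k).
\]
If $\lambda=0$, then $\y^k=\bt^k$. If $\lambda>0$, then $R$ and $\nabla f$ are Lipschitz on $\F$, and $\|\bt^k-\y^k\|_\infty\le2De^{-\lambda(\tau_k-\tau_{k'})}$ with $k'=\min I_v$. In case (i), after deleting an initial segment of length $\bO(\log(1/\min_{\mathcal K}\rho_k))$, we therefore have
\begin{equation}\label{settled}
|R_k-R(\y^k)|\le\rho_k,\qquad\|\bc^k-\nabla f(\y^k)\|_1\le2\rho_k .
\end{equation}
In case (ii), the same holds after deleting a finite initial segment. Call the remaining interval $I$.

\emph{Step 4: two moving barriers.}
On $I$ put $h_k=f(\y^k)-f(Z')$ and $b_k=200\rho_k^2/\mu$. By \eqref{descent}, \eqref{settled} and \eqref{envelope},
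\begin{equation}\label{fine}
h_{k+1}\le h_k-\eta_k(R(\y^k)-6\rho_k),\qquad
|b_{k+1}-b_k|\le6\eta_k\rho_k,\qquad \mu\eta_k\le\rho_k .
\end{equation}
If $|h_k|\ge144\rho_k^2/\mu$, then $R(\y^k)\ge\sqrt{\mu|h_k|}\ge12\rho_k$ by \eqref{local}, so
\begin{equation}\label{drift}
h_{k+1}\le h_k-\tfrac12\eta_k\sqrt{\mu|h_k|}\le h_k-6\eta_k\rho_k .
\end{equation}
Fix $s\in\{-1,1\}$, and suppose that $h_k\le sb_k$ but $h_{k+1}>sb_{k+1}$. Then \eqref{fine} gives $h_k>sb_k-12\eta_k\rho_k$, whence $|h_k|\ge188\rho_k^2/\mu$. Now \eqref{drift} gives $h_{k+1}\le sb_k-6\eta_k\rho_k\le sb_{k+1}$, a contradiction. Thus $I$ consists of three consecutive, possibly empty, phases:
\[
h_k>b_k,\qquad -b_k<h_k\le b_k,\qquad h_k\le-b_k .
\]
Within the first phase, \eqref{drift} lowers $\sqrt{h_k}$ by at least $\sqrt\mu\,\eta_k/4$ per step. Within the third, it raises $\sqrt{|h_k|}$ by at least $\sqrt\mu\,\eta_k/5$, because $\mu\eta_k\le\sqrt{\mu|h_k|}$ there. Since $h_k$ is bounded, both phases have bounded length. We delete them.

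\emph{Step 5: the residual between the barriers.}
Let $k$ be in the middle phase and put $t=8\sqrt\kappa\rho_k/\Lb$. Unless $k$ lies in a final segment of bounded length, this phase contains a first index $m$ with $\tau_m-\tau_k\ge t$. By \eqref{envelope}, $\rho_j\le1.08\rho_k$ for $k\le j<m$, and $\rho_m\le1.1\rho_k$.

The points $\y^j$ agree on $\A$. Also $\lambda\sum_{i\notin\A}|\nabla_if(\y^k)|\le2D\lambda\Lb\le\Lb$, since these derivatives vanish on $Z'$. Together with \eqref{Glip}, this gives
\[
R(\y^j)\ge R(\y^k)-3\Lb\|\y^j-\y^k\|_\infty\ge R(\y^k)-6\Lb t\qquad(k\le j<m).
\]
Summing the first inequality of \eqref{fine} over these $j$, we get
\[
(\tau_m-\tau_k)\big(R(\y^k)-6\Lb t-6.6\rho_k\big)\le b_k+b_m\le442\rho_k^2/\mu .
\]
Hence $R(\y^k)\le(48+6.6+55.25)\sqrt\kappa\rho_k$, and $k$ is good by \eqref{settled}.

In case (i) we have kept at most $N$ intervals, and the deleted indices have the stated total length. In case (ii) we have $\tau_k\to\infty$, so every interval of bounded length is finite. Hence some $I_v$ is infinite, its middle phase is infinite, and no final segment is deleted from it.
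\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}
\begin{proof}
The set $\F$ has finitely many relatively open faces. Fix one, $Q$, and let $B$ be its set of free coordinates. Every KKT point $\bt^\star\in Q$ of $f_{\bv}$ satisfies $\nabla_Bf(\bt^\star)=\bv_B$.

If (a) fails at $\bt^\star$ for some $i\notin B$, then $(\bv_B,\bv_i)$ lies in $(\nabla_Bf,\nabla_if)(Q)$. This is a Lipschitz image of a $|B|$-dimensional set in $\R^{|B|+1}$, so it is null.

Condition (b) is trivial if $B$ is empty. Otherwise $\nabla_Bf:Q\to\R^{|B|}$ is a Lipschitz map between spaces of equal dimension. By Rademacher's theorem and the area formula \cite[Chapter 3]{evans}, the points where it lacks an invertible derivative have a null image. For $\bv_B$ outside this image, $\|\nabla_Bf_{\bv}(\bt)\|_1\ge c\|\bt-\bt^\star\|$ near $\bt^\star$ in $Q$, for some $c>0$. There the residual of $f_{\bv}$ is at least
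\[
\sum_{i\in B}(1-\lambda|\bt_i|)\,|\nabla_if_{\bv}(\bt)|\ge c'\|\bt-\bt^\star\|,\qquad c'>0,
\]
while $|f_{\bv}(\bt)-f_{\bv}(\bt^\star)|\le\frac L2\|\bt-\bt^\star\|^2$. This proves (b).

By (a), all KKT points near $\bt^\star$ lie in $Q$, so $\bt^\star$ is isolated. A compact set therefore contains finitely many KKT points, and they share a common $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The schedule.} From $aJ\le K^{1/100}$ and \eqref{schedule},
\begin{equation}\label{sizes}
\epsilon=\bO(K^{-0.49}),\qquad\max_k\alpha_k=\bO(K^{-0.8}),\qquad\max_kr_k=\bO(K^{-0.12}).
\end{equation}
So the schedule is admissible for large $K$. Since $|u_{k\pm1}/u_k-1|\le1/(Tu_k)=\alpha_k/a\le1/10$,
\begin{equation}\label{slow}
|r_{k\pm1}-r_k|\le3\alpha_kr_k/a .
\end{equation}

\emph{The noise.} Let $S$ be the largest of the numbers $60\|\z^k\|_1$ with $T\le k\le K$ and $60\|\z^k\|_1>r_k$. Put $S=0$ if there is no such $k$. For $s\ge0$, we have $S>s$ exactly when $60\|\z^k\|_1>\max\{r_k,s\}$ for some $T\le k\le K$. By \eqref{slow}, the sequence $\max\{r_k,s\}$ meets the condition of Lemma \ref{lem:bound} with $k_0=T$.

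Both $r_k$ and $\alpha_k=aT^{-9/11}$ are constant for $k\le T$. For large $K$, this gives
\[
\E\|\z^T\|^2\le\sigma^2\big((1-\alpha_1)^{2(T-1)}+T\alpha_1^2\big)\le2\sigma^2T\alpha_1^2 .
\]
Lemma \ref{lem:bound}(ii) now yields
\begin{equation}\label{tail}
\Pr(S>s)\le7200\,d\sigma^2\sum_{k=1}^K\frac{\alpha_k^2}{\max\{r_k,s\}^2}.
\end{equation}
We integrate over $s$. Since $\int_0^\infty\max\{r,s\}^{-2}ds=2/r$ and $\alpha_k^2/r_k=a^2/(T^2\epsilon)$ for every $k$,
\[
\E[S]\le\frac{14400\,d\sigma^2a^2K}{T^2\epsilon}=\epsilon .
\]
Put $\rho_k=\max\{r_k,S\}$. As $\ell_T=0$, Lemma \ref{lem:bound}(i) gives $\|\bd^k\|_1\le\rho_k$ for $T<k\le K$ on every sample path. At a checkpoint $r_k=\epsilon$, so by \eqref{Glip}
\begin{equation}\label{observed}
|\hat R_k-R_k|\le2(\epsilon+S)\quad\text{at every checkpoint.}
\end{equation}
Regularity has not been used so far.

\emph{A good checkpoint.} Take $\bar\rho$ and $C_0$ from Lemma \ref{lem:trap} with $\X=\F$. Let $K$ be so large that $\max_kr_k\le\bar\rho$, and consider the event $S\le\bar\rho$. Then \eqref{envelope} holds on $\mathcal K=\{T+1,\dots,K\}$, because \eqref{slow} and $a\ge2400\kappa$ give
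\[
|\rho_{k+1}-\rho_k|\le24\Lb\eta_k/a\le\mu\eta_k/100 .
\]
Between consecutive checkpoints there are at least $T$ indices with $u_k=T^{-2/11}$. Their length is at least
\[
\frac{a\epsilon T^{6/11}}{8\Lb}\ge\frac{\sqrt d\,\sigma}{\Lb}\,T^{1/22},
\]
which exceeds $C_0\log(1/\epsilon)$ for large $K$. Since $\rho_k\ge\epsilon$, each of the at most $N+1$ exceptional intervals in Lemma \ref{lem:trap}(i) contains at most one checkpoint. As $J\ge N+2$, some checkpoint is good. By \eqref{observed} and the choice of $\hat k$,
\[
R(\hat\bt)\le120\sqrt\kappa\,(\epsilon+S)+4(\epsilon+S)\le124\sqrt\kappa\,(\epsilon+S).
\]
Thus the event $S\le\bar\rho$ contributes at most $248\sqrt\kappa\,\epsilon$ to the expectation.

By \eqref{tail} and \eqref{sizes}, $\Pr(S>\bar\rho)=\bO(K^{-0.6})$. The residual is bounded on $\F$ and $\epsilon\ge\sqrt d\,\sigma K^{-1/2}$, so this event contributes at most $2\epsilon$ for large $K$. None of the thresholds on $K$ depends on $a$, $J$, $\bt^1$ or the law of the noise.
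\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Conditionally on the first run, the second run has expected residual at most $15\epsilon_0$ by \eqref{old}. If $\hat\bt$ is accepted, then $R(\hat\bt)\le\epsilon_0+2(\epsilon+S)$ by \eqref{observed}. Hence $\E[R(\tilde\bt)]\le16\epsilon_0+4\epsilon$, and \eqref{sizes} gives (i). By Markov's inequality and \eqref{observed},
\[
\E[R(\tilde\bt)]\le\E[R(\hat\bt)]+15\epsilon_0\Pr(\hat R_{\hat k}>\epsilon_0)\le16\,\E[R(\hat\bt)]+60\epsilon .
\]
Parts (ii) and (iii) now follow from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:as}}
\begin{proof}
We have $r_k\le\log^{-1/8}k\to0$ and $\alpha_k\to0$. Also $|u_{k\pm1}-u_k|=\bO(1/k)$, $u_k=\bO(1)$ and $ku_k\to\infty$. Therefore
\begin{equation}\label{slow2}
r_{k\pm1}/r_k=1+\bO(1/(ku_k))=1+o(\alpha_k).
\end{equation}
Let $n_j=e^{\pi j}$ and $B_j=\{k:e^{-\pi/2}n_j\le k<e^{\pi/2}n_j\}$. On $B_j$ we have $u_k\ge c(1+|k-n_j|)/n_j$ with an absolute $c>0$. Hence $\sum_{B_j}u_k^{-p}=\bO(n_j)$ for each $p\in(0,1)$, and
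\begin{equation}\label{blocks}
\sum_{k\in B_j}\frac{\alpha_k^2}{r_k^2}=\sum_{k\in B_j}\frac{u_k^{-1/2}}{k\log^{3/2}k}=\bO(j^{-3/2}),\qquad
\sum_{k\in B_j}r_k=\bO(j\sqrt{n_j}).
\end{equation}
For $|k-n_j|\le n_j^{1/3}j^{3/2}$, the number $\alpha_k$ is of order $n_j^{-1/3}j^{-5/4}$ and $r_k$ is of order $j^{-1/8}$. So the length of $B_j$ is at least a constant times $j^{1/8}$. It follows that $\tau_k/\log k\to\infty$, and hence $r_ke^{\lambda\tau_k}\to\infty$.

Fix a large $k_0$ and apply Lemma \ref{lem:bound}(ii) to the sequence $Mr_k$, which is allowed by \eqref{slow2}. By \eqref{blocks}, the failure probability is $\bO(M^{-2})$. So almost surely there is a finite $M$ with $60\|\z^k\|_1\le Mr_k$ for all $k\ge k_0$. Enlarge $M$ so that $M\ge8\Lb$ and $\ell_{k_0}\le Mr_{k_0}/2$, and put $\rho_k=Mr_k$.

Lemma \ref{lem:bound}(i) gives $\|\bd^k\|_1\le\rho_k$ for $k>k_0$. Moreover $\rho_k\to0$, and $|\rho_{k+1}-\rho_k|=o(\eta_k)$ by \eqref{slow2}. Thus \eqref{envelope} holds for all large $k$, and Lemma \ref{lem:trap}(ii) gives $R_k=\bO(r_k)$. The second estimate in \eqref{blocks} then gives $\sum_{k\le K}R_k=\bO(\sqrt K\log K)$.
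\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
Write $h=\alpha/(32H)$, $e_k=\|\bd^k\|_1$ and $W_k=\|\z^k\|_1$. On $\F$ we have $\lambda R\le2\lambda\|\nabla f\|_1\le H$, so $hR_k\le1/\lambda$. By \eqref{Glip}, \eqref{split} and \eqref{align},
\[
|\eta_k-hR_k|\le2he_k,\qquad e_k\le W_k+\ell_{k-1},\qquad
R_{k+1}\ge R_k-\eta_k(\lambda R_k+4\Lb)\ge R_k-2H\eta_k .
\]

\emph{The lag.} Put $x_k=\ell_{k-1}-R_k/16$, so that $x_1\le0$. The inequalities above give $H\eta_k\le\frac\alpha{32}(R_k+2W_k+2\ell_{k-1})$, and hence
\[
x_{k+1}\le(1-\alpha)\ell_{k-1}-\frac{R_k}{16}+H\eta_k\le\Big(1-\frac\alpha2\Big)x_k+\frac\alpha2\cdot\frac{W_k}8 .
\]
We take positive parts, square, use convexity and sum. This yields $\sum_{k\le K}(x_k^+)^2\le\frac1{64}\sum_{k\le K}W_k^2$. With $Y_k=W_k+x_k^+$, we conclude that
\[
e_k\le\frac{R_k}{16}+Y_k,\qquad\sum_{k\le K}Y_k^2\le\frac{81}{64}\sum_{k\le K}W_k^2 .
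\]

\emph{The potential.} The function $\gamma$ is measurable, since $\{\gamma<s\}=f(\F\cap\{R<s\})$ is $\sigma$-compact. For $r>0$ let $\Phi(x)=\int_{f^\star}^x\min\{1,r/\gamma(v)\}\,dv$. This function is nondecreasing and $1$-Lipschitz.

Suppose that $R_k\ge16Y_k$. Then $e_k\le R_k/8$, $\eta_k\ge\frac34hR_k$ and $H\eta_k\le0.04R_k$. So \eqref{descent} gives $f_k-f_{k+1}\ge0.73\,\eta_kR_k$. By \eqref{align} and \eqref{Glip}, $R\le R_k+4\Lb\eta_k\le1.04R_k$ on the segment from $\bt^k$ to $\bt^{k+1}$. Every value in $[f_{k+1},f_k]$ is attained on this segment, so $\gamma\le1.04R_k$ on that interval. Therefore
\[
\Phi(f_k)-\Phi(f_{k+1})\ge\tfrac h2R_k\min\{R_k,r\}.
\]
Suppose instead that $R_k<16Y_k$. Then $e_k\le2Y_k$ and $\eta_k\le20hY_k$. So \eqref{descent} gives $f_{k+1}-f_k\le100hY_k^2$, while $\frac h2R_k^2\le128hY_k^2$. In both cases,
\[
R_k\min\{R_k,r\}\le\tfrac2h\big(\Phi(f_k)-\Phi(f_{k+1})\big)+456Y_k^2 .
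\]

Since $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$, induction gives $\E\|\z^k\|^2\le\alpha_k\sigma^2$. Hence $\sum_{k\le K}\E[W_k^2]\le2Kd\alpha\sigma^2$. We sum the last display and use $R_k\le r+R_k\min\{R_k,r\}/r$ to get
\[
\frac1K\sum_{k=1}^K\E[R_k]\le r+\frac{1156\,d\alpha\sigma^2}r+\frac{64H}{\alpha K}\int_{f^\star}^{f_1}\frac{dv}{\max\{r,\gamma(v)\}} .
\]
The choice $r=34\sigma\sqrt{d\alpha}$ proves the inequality.

\emph{Regular objectives.} We use Step 1 of Lemma \ref{lem:trap} with $\X=\F$. Within $2D$ of a piece $Z'$, the active terms of $R$ give $R(\bt)\ge\lambda\varrho\|\bt-P\bt\|_\infty$. Since $f$ and $R$ are Lipschitz and bounded on $\F$, \eqref{local} then gives $|f(\bt)-f(Z')|=\bO(R(\bt))$. Elsewhere $R\ge\varrho$. Hence $\gamma(v)\ge c\dist(v,f(Z))$ for some $c>0$. As $f(Z)$ is finite, the integral is $\bO(\log K)$, and the stated rate follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unc}}
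\begin{proof}
Apply Lemma \ref{lem:trap} with $\X=\{f\le f_1+1\}$. The proof of Theorem \ref{thm:main} used the box in two places: to keep the iterates in $\X$, and to bound the residual when $S>\bar\rho$.

For the first, choose an interval $[c-w_0,c]\subset(f_1,f_1+1)$ with $w_0>0$ that contains no critical value. On its compact preimage, $R\ge\varrho_0$ for some $\varrho_0>0$. Decrease $\bar\rho$ so that $4\bar\rho\le\varrho_0$ and $4\bar\rho^2/\Lb\le w_0$. On the event $S\le\bar\rho$, inequality \eqref{coarse} then excludes $f_k\le c<f_{k+1}$ for $k>T$. Since $\bt^{T+1}=\bt^1$, the iterates stay in $\X$.

For the second, \eqref{sizes} gives $\|\nabla f(\hat\bt)\|_1\le\|\nabla f(\bt^1)\|_1+\Lb\tau_K=\bO(K^{0.08})$ on every path. So the event $S>\bar\rho$ contributes $\bO(K^{-0.52})$, which is at most $2\epsilon$ for large $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}
\begin{proof}[Proof of (i)]
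Let $b=\sigma/(2\sqrt{dK})$, and draw $\bv$ uniformly from $\{-b,b\}^d$. Take $f=\frac L2\|\bt\|^2-\langle\bv,\bt\rangle$ with independent noise $\mathcal N(0,\sigma^2I/d)$. If $\lambda b\le L/4$, the only KKT point is the interior point $\bv/L$, and near it $R^2\ge\frac12\|\nabla f\|^2=L(f-f^\star)$.

The $K$ queries amount to $K$ samples from $\mathcal N(\bv,\sigma^2I/d)$. Flipping one coordinate of $\bv$ changes their law by relative entropy $2Kdb^2/\sigma^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So $\Pr(\hat\bt_i\bv_i\le0)\ge1/4$ for each $i$. On this event, coordinate $i$ contributes at least $b$ to $R(\hat\bt)$. Thus $\E[R(\hat\bt)]\ge db/4$ on average over $\bv$, and hence for some $\bv$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $R(x,y)=1+x+|y|+y^2$. The only KKT point is $(-1,0)$, and it is $1$-regular. Put $b=K^{-1/4}\le1/11$ and $p=4b^2$. With independent $\zeta\sim\mathrm{Bernoulli}(p)$, take
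\[
\g=\big(1,\ y+(\zeta/p-1)\phi(y)\big),\qquad\phi(y)=b+\max\{-b,\min\{y,b\}\}.
\]
This estimator is unbiased, with variance at most $4b^2/p=1$.

The first coordinate obeys $1+x^k=(1-\eta)^{k-1}$. If $\eta<10b^3$, its average is at least $(1-e^{-10/b})\,b/10\ge b/20$, which suffices. So assume $\eta\ge10b^3$.

Call $k$ \emph{central} if $|y^k|\le b/200$. Cut the indices into blocks of size $W$, where $W=\lfloor b/(4\eta)\rfloor$ if $\eta\le b/50$ and $W=3$ otherwise. Call a block \emph{quiet} if $\zeta=0$ throughout. A block fails to be quiet with probability at most $pW\le\max\{b^3/\eta,12b^2\}\le1/10$. We claim that at least a third of the indices in a quiet block are not central.

When $\zeta=0$ and $|y|\le b$, the second coordinate of $\g$ is $-b$. If this happens at steps $k$ and $k+1$, the second coordinates of $\bc^k$ and $\bc^{k+1}$ satisfy $c^{k+1}+b=\beta_2(c^k+b)$. In particular,
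\begin{equation}\label{once}
c^k\le0\quad\Longrightarrow\quad c^{k+1}<0 .
\end{equation}

If $\eta>b/50$, a step with nonzero sign from a central index leads to a non-central one. Three central indices in a quiet block would force $c^k=c^{k+1}=0$, contrary to \eqref{once}.

If $\eta\le b/50$ and a quiet block contains a central index, then $|y^k|\le b/200+2\eta W\le b$ on the whole block. By \eqref{once}, the signs consist of a positive run, at most one zero, and a negative run. During each run, $y^k$ moves monotonically by at least $\eta/2$ per step. The number of central indices is therefore at most $b/(25\eta)+3\le b/(10\eta)\le W/2$. This proves the claim.

Since $W\le K/10$, complete blocks cover at least $0.9K$ indices. The expected number of non-central indices is thus at least $0.81K/3\ge K/4$. Each has residual at least $b/200$, which gives the bound.
\end{proof}

\end{document}
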